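# Beating $\sqrt n$ for Maximum Quadratic Assignment in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Quadratic Assignment Problem asks, for two non-negative $n\times n$ matrices $W=(w_{i,j})$ and $D=(d_{i,j})$, for a permutation $\pi$ maximizing $\sum_{i\ne j}w_{i,j}\,d_{\pi(i),\pi(j)}$. Nagarajan and Sviridenko approximated it within $O(\sqrt n\log^2 n)$, and Makarychev, Manokaran and Sviridenko within $O(\sqrt n)$, both in polynomial time. We lower the exponent $1/2$ using subexponential time. For every fixed, sufficiently small $\epsilon>0$, we give a deterministic $O(n^{1/2-\epsilon})$-approximation algorithm with running time $2^{n^{O(\epsilon\log(1/\epsilon))}}$. Thus, for every $\delta>0$, time $2^{O(n^\delta)}$ suffices to beat $\sqrt n$ by a polynomial factor. The matrices need not be symmetric. If one of them has at most $n^{3/2-10\epsilon\log_2(1/\epsilon)}$ non-zero entries, the same ratio is achieved in polynomial time.

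*Key words:* approximation algorithms; quadratic assignment; subexponential algorithms; linear programming

*MSC2000 Subject Classification:* Primary: 90C27, 68W25

## 1. Introduction

An instance of *Maximum Quadratic Assignment* (Max-QAP) is a pair of non-negative $n\times n$ matrices $W=(w_{i,j})$ and $D=(d_{i,j})$. A solution is a permutation $\pi$ of $[n]$, and its value, to be maximized, is
$$Q(\pi)=\sum_{i,j\in[n],\,i\ne j}w_{i,j}\,d_{\pi(i),\pi(j)}.$$
We do not assume symmetry. An algorithm has *ratio* $\alpha$ if it always finds a permutation whose value is at least $1/\alpha$ times the optimum. We state running times separately, omitting factors polynomial in the input length.

The published guarantees for general instances stop at the exponent $1/2$. One can go below it by guessing the images of $s$ indices and completing the solution by bipartite matching, which gives ratio $O(n/s)$ in time $n^{O(s)}$. For ratio $n^{1/2-\epsilon}$, this takes time exponential in $n^{1/2+\epsilon}$. We show that the exponent $1/2+\epsilon$ in this running time can be replaced by one that tends to zero with $\epsilon$.

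### 1.1 Our Results

Fix $0<\epsilon\le 10^{-3}$ and let $\delta=40\,\epsilon\log_2(1/\epsilon)$. Our main result, Theorem 2.1, is a deterministic algorithm for Max-QAP with
$$\text{ratio }\ O(n^{1/2-\epsilon})\qquad\text{and running time }\ 2^{O(n^\delta)}.$$
The running time is polynomial if $W$ or $D$ has at most $n^{3/2-\delta/4}$ non-zero entries. We have not optimized the constants.

Section 2 reduces the problem to matching two unweighted bipartite graphs. Three polynomial-time procedures then achieve the desired ratio, unless most of the optimum lies in a common subgraph whose degrees are close to $\sqrt n$ and whose random walk mixes quickly. We call this subgraph the *core*.

Section 3 handles the core in two steps.

1. We embed a tree into the core by a random walk. We prove that for some tree of bounded size, with constant probability, the leaves are noticeably correlated, yet close enough to independent that such embeddings appear in a sample of $n^{O(\delta)}$ vertices. The tree is found by repeatedly gluing copies of a minimal correlated tree at a leaf.
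2. A linear program describes these samples. After conditioning its solution, an entropy inequality along the tree turns the correlation of the leaves into a permutation with many common edges.

Section 4 discusses the running time. Our theorem implies that approximation within $n^{1/2-o(1)}$ is not NP-hard unless NP has subexponential algorithms. In the other direction, known low-degree bounds suggest, without proving, that ratio $n^{1/2-\epsilon}$ requires time $2^{n^{\Omega(\epsilon)}}$ on general instances.

### 1.2 Related Work

Nagarajan and Sviridenko [13] obtained the ratio $O(\sqrt n\log^2n)$ by combining a common star packing with a random map between dense subgraphs. Makarychev, Manokaran and Sviridenko [10] obtained $O(\sqrt n)$ by rounding the Adams–Johnson relaxation. They also ruled out the ratio $2^{\log^{1-\epsilon}n}$ unless NP has randomized quasi-polynomial algorithms. We borrow the scaling step and the use of stars from [13], and the random splitting of indices from [10]. Arora, Frieze and Kaplan [2] gave approximation schemes for dense instances.

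The closest trade-off that we know is for Dense $k$ Subgraph, a special case of Max-QAP. For that problem Bhaskara et al. [5] achieve ratio $n^{1/4-\epsilon}$ in time $2^{n^{O(\epsilon)}}$ by counting caterpillars with prescribed leaves. Trees with prescribed leaves also appear in the work of Janzer, Sudakov and Tomon [9] on small dense subgraphs. In both papers the tree is determined by a density parameter, whereas ours depends on the structure of the unknown common subgraph.

Finding dense pieces through walk counts goes back to Feige, Kortsarz and Peleg [7]. Removing such pieces until the rest mixes well is a theme of Arora, Barak and Steurer [1] and of Hopkins, Schramm and Trevisan [8]. O'Donnell and Schramm [14] use walks indexed by trees to analyze linear programming hierarchies. Our conditioning step is the correlation rounding of [4, 15], in the many-variable form of [11, 16]. Our sampling step is a second moment argument of the kind used for the spread lemma in [12].

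For correlated *random* graphs, Barak et al. [3] give matching algorithms based on small subgraphs, and Ding, Du and Li [6] give the low-degree bounds used in Section 4. Our algorithm makes no distributional assumption.

## 2. General Maximum Quadratic Assignment

In *bipartite 0-1* Max-QAP we are given two bipartite graphs $G$ and $H$ with the same sides $V_1,V_2$, where $|V_1|=|V_2|$. We seek a permutation $\pi$ of $V=V_1\cup V_2$ that preserves both sides and maximizes the number of edges common to $\pi(G)$ and $H$. The following reduction combines arguments of [13] and [10].

**Lemma 2.1 (Reduction to bipartite 0-1 Max-QAP).** *An algorithm with ratio $\alpha$ for bipartite 0-1 Max-QAP on $2n$ vertices gives ratio $O(\alpha\log^2n)$ for Max-QAP, using $O(\log^2 n)$ calls and deterministic polynomial additional time. In every call, $G$ and $H$ have at most as many edges as $W$ and $D$, respectively, have non-zero entries.*

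*Proof.* Set the diagonals to zero. We may assume that both matrices are still non-zero, and we scale each to have largest entry 1. The optimum is then at least 1. Replace entries below $1/(2n^2)$ by zero, which costs at most $1/2$, and round the others down to powers of two. At least $1/8$ of the optimum remains. The objective is now a non-negative combination of $O(\log^2n)$ objectives with 0-1 matrices. It therefore suffices to approximate each of these within $O(\alpha)$ and keep the best permutation.

Let $A,B$ be such 0-1 matrices. Take $V_1,V_2$ to be copies of $[n]$. Join $i\in V_1$ to $j\in V_2$ in $G$ when $A_{ij}=1$, and in $H$ when $B_{ij}=1$. A bipartite solution is a pair of permutations $(\sigma,\tau)$, and its value is $\sum_{i,j}A_{ij}B_{\sigma(i)\tau(j)}$. The choice $\sigma=\tau$ shows that the optimum has not decreased.

Conversely, given $(\sigma,\tau)$, color the $n$ indices of $A$ and the $n$ indices of $B$ red or blue, independently and uniformly. Keep the assignment $i\mapsto\sigma(i)$ if both its ends are red, and $j\mapsto\tau(j)$ if both are blue. The kept assignments form a partial matching, which we extend to a permutation. A non-zero term has $i\ne j$ and $\sigma(i)\ne\tau(j)$, so it survives with probability $1/16$. Conditional expectations make this step deterministic. □

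### 2.1 Algorithm for Bipartite 0-1 Max-QAP

In the bipartite problem we write $n=|V|$. By adding isolated vertices, we assume that $\sqrt n$ is an integer. Fix $0<\epsilon\le2^{-9}$ and set
$$J=\lceil\log_2(1/\epsilon)\rceil,\quad r=\lceil n^\epsilon\rceil,\quad \beta=\frac{\sqrt n}{r},\quad \Delta=r\sqrt n,\quad \theta=r^{16J},\quad t=r\theta .$$
Note that $(22J+10)\epsilon<1/2$. Our target ratio is $O(\beta)$. Hidden constants may depend on $\epsilon$. We assume that $n$ is sufficiently large in terms of $\epsilon$, and solve smaller instances by enumeration.

For the analysis, relabel $H$ so that the identity is optimal. Let $O=G\cap H$ and $\mathsf{Opt}=|E(O)|$.

Let $\mathcal P=(V_1\times V_1)\cup(V_2\times V_2)$ be the set of allowed assignments. Write $(u,a)\sim(v,b)$ if $uv\in E(G)$ and $ab\in E(H)$. A *fractional matching* is a non-negative function on $\mathcal P$ whose row and column sums are at most 1. For fractional matchings $x,y$, define
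$$\operatorname{val}(x,y)=\sum_{z\sim z'}x(z)\,y(z'),$$
where the sum is over ordered pairs.

We can *round* $(x,y)$ in polynomial time to a solution with at least $\operatorname{val}(x,y)/2$ common edges. Indeed, at least half of the value is retained by restricting $x$ to a suitable side and $y$ to the other. The value is linear in each argument, so two maximum weight matching computations replace these restrictions by integral matchings without loss.

We run four algorithms and return the best solution. Let $\mathsf{Alg}_i$ be the number of common edges found by Algorithm $i$.

**Algorithm 1 (Greedy stars).** Choose an unused vertex $u\in V_1$ of $G$ and an unused vertex $a\in V_1$ of $H$ to maximize $s$, the smaller of their numbers of unused neighbors. Map $u$ to $a$, and map $s$ unused neighbors of $u$ to unused neighbors of $a$. Repeat while some choice has $s>0$. Run the same procedure from scratch with centers in $V_2$, and keep the better result.

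**Proposition 2.1.** *The graph $O$ has at most $8\,\mathsf{Alg}_1$ non-isolated vertices.*

*Proof.* Select one edge of $O$ at each non-isolated vertex of $V_2$. The selected edges form disjoint stars centered in $V_1$. Call a selected edge *alive* if both its ends are unused in both graphs.

When the first run gains $s$ edges, each of these stars has at most $s$ alive edges. The step thus kills at most $2s$ edges through its two centers, and at most $2s$ through its leaves. No edge is alive at the end. Hence $V_2$ has at most $4\,\mathsf{Alg}_1$ non-isolated vertices. The second run gives the same bound for $V_1$. □

**Algorithm 2 (High degrees).** Let $y$ equal $2/n$ on all of $\mathcal P$. Compute a fractional matching $x$ maximizing $\operatorname{val}(x,y)$, and round $(x,y)$.

**Proposition 2.2.** *At most $\beta\,\mathsf{Alg}_2$ edges of $O$ meet a vertex whose degree in $G$ or in $H$ exceeds $\Delta$.*

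*Proof.* Taking $x$ to be the identity shows that $\mathsf{Alg}_2\ge\frac1n\sum_u\deg_G(u)\deg_H(u)$. A vertex $u$ as in the statement contributes at least $\Delta\deg_O(u)/n=\deg_O(u)/\beta$. □

**Algorithm 3 (Block packing).** Obtain $G'$ from $G$ by deleting all edges at vertices of degree more than $\Delta$. Obtain $H'$ from $H$ in the same way.

A *level set* of $G'$ is a non-empty set of the form
$$\{v:\ G'\text{ has at least }\lambda\text{ walks of length }j\text{ from }u\text{ to }v\},$$
where $u$ is non-isolated, $0\le j\le J$ and $\lambda>0$. Such a set lies in one side, contains no isolated vertex, and has size at most $\Delta^j/\lambda$. There are $O(n^2)$ level sets, and they can be listed in polynomial time. Level sets of $H'$ are defined likewise.

A *block* consists of level sets $A,B$ of $G'$ and $A',B'$ of $H'$, with $A,A'$ in one side and $B,B'$ in the other. Put $a=\max(|A|,|A'|)$ and $b=\max(|B|,|B'|)$. The block is *rich* if
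$$\frac{e_{G'}(A,B)\;e_{H'}(A',B')}{ab}\ \ge\ r^2(a+b),\tag{1}$$
where $e(\cdot,\cdot)$ counts the edges between two sets.

While the current graphs have a rich block, record one, and delete all edges of $G'$ at $A\cup B$ and all edges of $H'$ at $A'\cup B'$. At the end, let $x$ equal $1/a$ on $A\times A'$ and $1/b$ on $B\times B'$ for every recorded block, and zero elsewhere. The recorded blocks are vertex-disjoint in each graph, so $x$ is a fractional matching. Round $(x,x)$.

**Proposition 2.3.** *The loop of Algorithm 3 deletes at most $2\beta\,\mathsf{Alg}_3$ edges.*

*Proof.* Let $\sigma$ be the sum of $a+b$ over the recorded blocks. By (1), $\operatorname{val}(x,x)\ge2r^2\sigma$, so $\mathsf{Alg}_3\ge r^2\sigma$. The loop deletes at most $2\Delta\sigma=2\beta r^2\sigma$ edges. □

From now on $G'$ and $H'$ denote the final graphs of Algorithm 3. The *core* $K$ is obtained from $G'\cap H'$ by repeatedly deleting a vertex of degree less than $\beta$. Every degree in $K$ lies in $[\beta,\Delta]$. Let $M=2|E(K)|$. The core depends on the optimal solution and is used only in the analysis.

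**Algorithm 4 (Tree programs).** This algorithm solves and rounds a family of linear programs indexed by trees of bounded size. We describe it in Section 3, where we prove the following.

**Proposition 2.4.** *Algorithm 4 is deterministic and runs in time $2^{O(t^2\log^2n)}$. If the core is non-empty, then $M\ge n^{3/2}/(2r^{6J+8})$ and $\mathsf{Alg}_4=\Omega(M/\beta)$.*

By Proposition 2.1, passing from $G'\cap H'$ to $K$ removes at most $8\beta\,\mathsf{Alg}_1$ edges. Propositions 2.2 and 2.3 account for the edges of $O$ outside $G'\cap H'$. Therefore
$$\mathsf{Opt}\ \le\ \beta\,(8\,\mathsf{Alg}_1+\mathsf{Alg}_2+2\,\mathsf{Alg}_3)+\frac M2\ =\ O(\beta)\cdot\max_i\mathsf{Alg}_i.\tag{2}$$

**Theorem 2.1.** *Fix $0<\epsilon\le10^{-3}$ and let $\delta=40\,\epsilon\log_2(1/\epsilon)$. Max-QAP with non-negative, possibly asymmetric, matrices has a deterministic algorithm with ratio $O(n^{1/2-\epsilon})$ and running time $2^{O(n^\delta)}$. If one of the matrices has at most $n^{3/2-\delta/4}$ non-zero entries, the same ratio is achieved in polynomial time.*

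*Proof.* Use the construction above with $\epsilon'=1.1\epsilon$ in place of $\epsilon$. By (2) and Lemma 2.1, the ratio is $O(n^{1/2-\epsilon'}\log^2n)=O(n^{1/2-\epsilon})$. Since $J\le\log_2(1/\epsilon)+1$ and $\log_2(1/\epsilon)>9.9$, we have
$$(32J+2)\epsilon'<\delta\qquad\text{and}\qquad(6J+8)\epsilon'<\delta/4 .$$
The first inequality gives $t^2\log^2n=O(n^\delta)$. In the sparse case, the second inequality and the lower bound on $M$ in Proposition 2.4 force the core to be empty. Then (2) holds without Algorithm 4, and the other three algorithms run in polynomial time. □

## 3. Approximating the Core

This section proves Proposition 2.4. Assume that $K$ is non-empty. All degrees below are taken in $K$. The random walk on $K$ has the stationary distribution $\mu(v)=\deg(v)/M$, which satisfies
$$n^{-2}\le\mu(v)\le\kappa:=\Delta/M\qquad(v\in V(K)).$$

### 3.1 Mixing of the Random Walk

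Let $P_j(u,v)$ be the $j$-step transition probability in $K$. The absence of rich blocks forces the walk to spread out.

**Lemma 3.1.** *Let $X_0=u,X_1,\dots,X_J$ be the random walk from any vertex $u$ of $K$. With probability $1-O((\log n)/r)$, we have $P_J(u,X_J)\le r^{6J+7}/n$.*

*Proof.* Let $q_j=r^{6J+6}\,n^{2^{-j}-1}$, and call time $j$ *bad* if $P_j(u,X_j)>q_j$. Time 0 is never bad. Also $q_J\le r^{6J+7}/n$, because $2^{-J}\le\epsilon$. It suffices to show, for each $j<J$, that the probability that $j+1$ is bad while $j$ is not is $O((\log n)/r)$.

Fix $0<q\le q_j$ and let
$$U=\{v:\ q/2<P_j(u,v)\le q\},\qquad U'=\{v:\ P_{j+1}(u,v)>q_{j+1}\}.$$
Suppose that both sets are non-empty. A given walk of length $j$ in $K$ is followed with probability at most $\beta^{-j}$, and $\Delta/\beta=r^2$. So in each of $G'$ and $H'$, the set $U$ lies in a level set of size at most $a_0=2r^{2J}/q$. Likewise $U'$ lies in a level set of size at most $b_0=r^{2J}/q_{j+1}$.

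These four level sets form a block, which is not rich. Hence $e_K(U,U')^2\le r^2a_0b_0(a_0+b_0)$, and
$$
\begin{aligned}
\Pr[X_j\in U,\ X_{j+1}\in U']&\le\frac q\beta\,e_K(U,U')\le\frac{qr}{\beta}\left(a_0\sqrt{b_0}+b_0\sqrt{a_0}\right)\\
&=r^{3J+2}\left(\frac2{\sqrt{nq_{j+1}}}+\frac{\sqrt{2q/n}}{q_{j+1}}\right)\le\frac4r .
\end{aligned}
$$
The last step uses $nq_{j+1}\ge r^{6J+6}$ and $\sqrt{q_j/n}=r^{-3J-3}q_{j+1}$. The bound is trivial if $U$ or $U'$ is empty.

Positive values of $P_j$ are at least $n^{-J}$. Summing over $O(\log n)$ values $q=q_j,\,q_j/2,\,q_j/4,\dots$ completes the proof. □

The lemma shows that $K$ has at least $n/(2r^{6J+7})$ vertices. Multiplying by the minimum degree gives the size bound in Proposition 2.4:
$$M\ge n^{3/2}/(2r^{6J+8}).\tag{3}$$
If $X_0$ has law $\mu$, then so does $X_J$, and $\mu(X_J)\ge1/(rn)$ with probability at least $1-1/r$. Thus the stationary walk satisfies
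$$P_J(X_0,X_J)/\mu(X_J)\le r^{6J+8}\quad\text{with probability }1-o(1).\tag{4}$$

### 3.2 A Tree with Mildly Correlated Leaves

Let $T$ be a tree with at least one edge. Let $L$ be its set of leaves and $m=|L|$. The *walk indexed by $T$* is the random homomorphism $X:T\to K$ that maps a root according to $\mu$, and maps each child to an independently chosen uniform neighbor of its parent's image. For a homomorphism $\varphi:T\to K$,
$$\Pr[X=\varphi]=\prod_{i\in V(T)}\mu(\varphi_i)\prod_{ij\in E(T)}\frac{M}{\deg(\varphi_i)\deg(\varphi_j)}.\tag{5}$$
So the choice of root is immaterial, and the restriction of $X$ to a subtree is the walk indexed by that subtree.

For a set $S$ of nodes, write $P(x_S)=\Pr[X_S=x_S]$ and $\mu(x_S)=\prod_{i\in S}\mu(x_i)$. We measure correlation by the random variable
$$\rho(S)=P(X_S)/\mu(X_S),$$
which equals 1 when $|S|\le1$. The outcome $X_L$ is a *circuit* if
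$$\rho(L)>\theta^{m-1}\qquad\text{and}\qquad\rho(S)\le\theta^{|S|-1}\ \text{ for all }\emptyset\ne S\subsetneq L .$$
A circuit is *light* if also $\rho(L)\le t^m$, and *heavy* otherwise. In a light circuit, $\rho(S)\le t^{|S|}$ for every $S\subseteq L$.

**Lemma 3.2.** *The following hold for every tree $T$, node $c$, and node sets $S,S',S_1,\dots,S_k$.*

*(a) If $S_1,\dots,S_k$ lie in distinct components of $T-c$, then $\rho(S_1\cup\dots\cup S_k\cup\{c\})=\prod_j\rho(S_j\cup\{c\})$.*

*(b) $\rho(S\cup\{c\})\le n^2\rho(S)$.*

*(c) With probability at least $1-1/r$, we have $\rho(S)\rho(S')\le r\,\rho(S\cup S')\rho(S\cap S')$.*

*(d) If $T$ has more than $2J(m-1)$ edges, then $X_L$ is a circuit with probability $o(1)$, uniformly in $T$.*

*Proof.* Part (a) expresses the independence of the components given $X_c$. Part (b) follows from $\mu\ge n^{-2}$. Part (c) follows from Markov's inequality and
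$$\mathbb E\,\frac{\rho(S)\rho(S')}{\rho(S\cup S')\rho(S\cap S')}=\sum_{x:\,P(x_{S\cup S'})>0}\frac{P(x_S)P(x_{S'})}{P(x_{S\cap S'})}\le1 .$$

For (d), note that $T$ is a union of at most $2m-3$ paths whose inner nodes have degree two. So it contains such a path with exactly $J$ edges. Let $a,b$ be its ends. The path splits $L$ into a non-empty set $S$ on the side of $a$ and a non-empty set $S'$ on the side of $b$. By the Markov property,
$$P(x_{L\cup\{a,b\}})=P(x_{S\cup\{a\}})\,P(x_{S'\cup\{b\}})\,\frac{P(x_{\{a,b\}})}{\mu(x_a)\mu(x_b)}.$$
Summing over the support of this law gives
$$\mathbb E\,\frac{\rho(L)}{\rho(S)\rho(S')\rho(\{a,b\})}=\sum_x\frac{P(x_{S\cup\{a\}})}{P(x_S)}\,\frac{P(x_{S'\cup\{b\}})}{P(x_{S'})}\,P(x_L)\le1 .$$
By Markov's inequality and (4), with probability $1-o(1)$ we have
$$\rho(L)\le r^{6J+9}\rho(S)\rho(S')\le\theta\,\rho(S)\rho(S').$$
A circuit violates this, since it has $\rho(S)\rho(S')\le\theta^{m-2}$ and $\rho(L)>\theta^{m-1}$. □

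The next lemma is the main structural step. Gluing heavy circuits produces either a light circuit or a larger circuit, and the second outcome cannot recur indefinitely.

**Lemma 3.3 (Light circuits).** *There are explicit constants $C,p>0$, depending only on $\epsilon$, and a tree $T$ with at most $C$ edges such that $X_L$ is a light circuit with probability at least $p$. This tree has at most $2J(m-1)$ edges.*

*Proof.* Let $k=\lceil1/\epsilon\rceil$, $m_*=2k^2$ and $C=2Jm_*$. Define
$$p_0=1,\qquad p_{i+1}=2^{-m_*-1}(p_i/2)^k .$$
Let $i_*$ be the least integer with $2^{i_*}>C$, and put $p=p_{i_*}$. By Lemma 3.2(d), a tree with $m\le m_*$ leaves that gives a circuit with probability at least $p$ has at most $2J(m-1)\le C$ edges. So it suffices to find a tree with at most $m_*$ leaves that gives a light circuit with probability at least $p$.

Call $i$ *attained* if some tree with at most $m_*$ leaves and at least $2^i$ edges gives a circuit with probability at least $p_i$. We have just seen that $i_*$ is not attained. For a single edge, (3) and (5) give
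$$\rho(L)\ge M/\Delta^2\ge\sqrt n/(2r^{6J+10})>\theta,$$
because $(22J+10)\epsilon<1/2$. So 0 is attained. Choose $i<i_*$ such that $i$ is attained, by a tree $T$, and $i+1$ is not.

If $T$ gives a light circuit with probability at least $p_i/2$, we are done. Otherwise it gives a heavy circuit with probability at least $p_i/2$. Fix a leaf $c$. In a heavy circuit, Lemma 3.2(b) gives
$$r^m\theta^m<\rho(L)\le n^2\rho(L\setminus\{c\})\le n^2\theta^{m-2}.$$
Hence $r^m<n^2$, and so $m<2k$.

*Gluing.* Form $T'$ from $k$ copies of $T$ by identifying their copies of $c$. Let $Y_j$ be the set of leaves of copy $j$ other than $c$. The leaf set of $T'$ is $Y=Y_1\cup\dots\cup Y_k$, and $|Y|\le m_*$.

In the walk indexed by $T'$, the copies are independent and identically distributed given $X_c$. By Jensen's inequality, all of them give heavy circuits with probability at least $(p_i/2)^k$. With probability $1-o(1)$, the inequality in Lemma 3.2(c) holds for all pairs of subsets of $Y\cup\{c\}$. Let $\mathcal E$ be the intersection of these two events. Then $\Pr[\mathcal E]\ge\frac12(p_i/2)^k$.

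On $\mathcal E$, parts (a) and (b) of Lemma 3.2 give
$$\rho(Y)\ge n^{-2}\prod_{j=1}^k\rho(Y_j\cup\{c\})>n^{-2}r^{mk}\theta^{mk}\ge\theta^{|Y|},$$
since $r^{mk}\ge r^{2k}\ge n^2$. So $Y$ has an inclusion-minimal non-empty subset $S$ with $\rho(S)>\theta^{|S|-1}$, and necessarily $|S|\ge2$. There are at most $2^{m_*}$ subsets of $Y$. Therefore one fixed set $S$ is minimal in this sense on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $p_{i+1}$. The subtree $T''$ spanned by $S$ has leaf set $S$, and it gives a circuit on $\mathcal E'$.

*The new circuit is light.* If $S$ contained two of the sets $Y_j$, then $T''$ would contain two whole copies of $T$, and $i+1$ would be attained. So, writing $S_j=S\cap Y_j$, we may assume that $S_j\ne Y_j$ for all $j\ge2$.

Now $S_1$ is a proper subset of the leaves of copy 1, as it omits $c$. For $j\ge2$, the set $S_j\cup\{c\}$ is a proper subset of the leaves of copy $j$. On $\mathcal E'$ every copy gives a circuit, so
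$$\rho(S_1)\le\theta^{|S_1|},\qquad\rho(S_j\cup\{c\})\le\theta^{|S_j|}\quad(j\ge2).$$
Apply the inequality of (c) to $S$ and $S_1\cup\{c\}$, and then apply (a). On $\mathcal E'$ this gives
$$\rho(S)\le r\,\rho(S_1)\,\frac{\rho(S\cup\{c\})}{\rho(S_1\cup\{c\})}=r\,\rho(S_1)\prod_{j\ge2}\rho(S_j\cup\{c\})\le r\,\theta^{|S|}\le t^{|S|}.$$
Thus $T''$ gives a light circuit with probability at least $p_{i+1}\ge p$. □

### 3.3 The Linear Program

Algorithm 4 tries every tree $T$ with at most $C$ edges and every value $M\in\{1,\dots,n^2\}$. For each pair it solves the program below and, if the program is feasible, rounds the solution as in Section 3.4. It returns the best permutation found.

We analyze the iteration that uses the tree of Lemma 3.3 and the true value of $M$. Let this tree have $\ell$ edges, $m$ leaves and $g$ inner nodes. Then $g\le\ell\le2J(m-1)$. Set
$$N=mt,\qquad\eta=\frac p{2^{m+2}},\qquad\Gamma=\theta^{-(m-1)}\,\kappa^{2g}\left(\frac M{\beta^2}\right)^{2\ell}.$$

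A *double embedding* $z=(\varphi,\psi)$ is a pair of homomorphisms $\varphi:T\to G$ and $\psi:T\to H$ such that $z_i=(\varphi_i,\psi_i)\in\mathcal P$ for every node $i$. Thus $z_i\sim z_j$ for every edge $ij$ of $T$.

A *sample* $s\in\mathcal P^N$ is viewed as $m$ lists of length $t$, one for each leaf. Let $F(s,z)$ be the product, over the leaves $i$, of the fraction of entries in list $i$ that equal $z_i$. For every probability distribution $\alpha$ on $\mathcal P$,
$$\sum_s\alpha^{\otimes N}(s)\,F(s,z)=\prod_{i\in L}\alpha(z_i).\tag{6}$$

Let $\Lambda$ be a non-negative function on samples, with total mass $\|\Lambda\|$. Call $\Lambda$ *admissible* if there are numbers $\nu(s,z)\ge0$, indexed by samples and double embeddings, such that
$$\sum_z\nu(s,z)\le\Lambda(s)\qquad\forall\,s,\tag{7}$$
$$\nu(s,z)\le\Gamma\,F(s,z)\,\Lambda(s)\qquad\forall\,s,z,\tag{8}$$
$$\sum_{s,z}\nu(s,z)\ge\eta\,\|\Lambda\|,\tag{9}$$
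$$\sum_{s,z:\,\varphi_i=v}\nu(s,z)\le\kappa\|\Lambda\|,\qquad\sum_{s,z:\,\psi_i=v}\nu(s,z)\le\kappa\|\Lambda\|\qquad\forall\,i\in V(T),\ v\in V.\tag{10}$$
These constraints are linear and homogeneous in $(\Lambda,\nu)$. They depend on the core only through $T$ and $M$.

Let $R=\lceil4N\ln n/\eta^2\rceil$. The program $\mathsf{LP}(T,M)$ asks for a probability distribution on $\mathcal P^{RN}$ with two properties:

1. It is invariant under permutations of the $RN$ coordinates.
2. For all $0\le j<R$ and $w\in\mathcal P^{jN}$, the function $s\mapsto\Pr[\text{the first }(j+1)N\text{ coordinates are }(w,s)]$ is admissible.

Each prefix $w$ has its own variables $\nu$. Invariance needs to be imposed only for adjacent transpositions. The program therefore has size $n^{O(RN)}=2^{O(t^2\log^2n)}$, and it can be solved in time polynomial in this size.

**Lemma 3.4.** *$\mathsf{LP}(T,M)$ is feasible.*

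*Proof.* Let $\alpha^*$ give mass $\mu(u)$ to the assignment $(u,u)$, for each $u\in V(K)$. We show that $\Lambda=(\alpha^*)^{\otimes N}$ is admissible. By homogeneity, $(\alpha^*)^{\otimes RN}$ is then feasible. We identify $(u,u)$ with $u$.

For $y\in V(K)^L$, let $f(y)=P(y)/\mu(y)$ if $y$ is a light circuit, and $f(y)=0$ otherwise. For $s$ drawn from $\Lambda$, let $\bar f(s)$ be the average of $f$ over the $t^m$ ways to select one position in each list. Then $\mathbb E\bar f=p'$, where $p'\ge p$ is the probability of a light circuit.

Two independent uniform selections use the same position in exactly the lists $S\subseteq L$ with probability at most $t^{-|S|}$. For two such selections, the expected product of the two values of $f$ is
$$\sum_y\mu(y)\,f(y)\;\mathbb E_\mu[f\mid y_S]\ \le\ \sum_y\mu(y)\,f(y)\,\frac{P(y_S)}{\mu(y_S)}\ \le\ t^{|S|}p',$$
where the last step uses lightness. Summing over $S$ gives $\mathbb E\bar f^2\le2^mp'$. Consequently
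$$\mathbb E\left[\bar f\cdot\mathbf 1\{\bar f\le2^{m+1}\}\right]\ \ge\ p'-2^{-m-1}\,\mathbb E\bar f^2\ \ge\ p'/2.\tag{11}$$

Suppose that $\varphi$ and $\psi$ are both homomorphisms into $K$, with the same restriction $y$ to $L$, and that $y$ is a light circuit. They agree at a leaf, so they send each node to the same side, and $z=(\varphi,\psi)$ is a double embedding. Put
$$\omega(z)=\frac{P(\varphi)P(\psi)}{P(y)\,\mu(y)},$$
and let $\omega(z)=0$ for all other $z$. By (5), both $P(\varphi)$ and $P(\psi)$ are at most $\mu(y)\kappa^g(M/\beta^2)^\ell$. Since $y$ is a circuit, $P(y)>\theta^{m-1}\mu(y)$. Hence $\omega(z)\le\Gamma$. Moreover, the values $\omega(z)$ belonging to a given $y$ add up to $f(y)$, so $\sum_zF(s,z)\omega(z)=\bar f(s)$.

For $s$ in the support of $\Lambda$, define
$$\nu(s,z)=2^{-m-1}\,\mathbf 1\{\bar f(s)\le2^{m+1}\}\;\Lambda(s)\,F(s,z)\,\omega(z),$$
and let $\nu(s,z)=0$ otherwise. Constraints (7) and (8) follow from the previous paragraph, and (9) follows from (11).

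By (6), for $z$ in the support of $\omega$ we have
$$\sum_s\nu(s,z)\le\mu(y)\,\omega(z)=P(\varphi)P(\psi)/P(y).$$
Summing over $\psi$ gives at most $P(\varphi)$, and summing over $\varphi$ gives at most $P(\psi)$. Each $X_i$ has law $\mu\le\kappa$, so (10) holds. □

### 3.4 Rounding

The first step removes the samples and leaves a distribution on double embeddings. We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information, with natural logarithms.

**Lemma 3.5.** *From a feasible solution of $\mathsf{LP}(T,M)$ one can compute, in time polynomial in its size, a probability distribution $\alpha$ on $\mathcal P$ and a probability distribution $\xi$ on double embeddings such that*

*(i) $\xi(z)\le(2\Gamma/\eta)\prod_{i\in L}\alpha(z_i)$ for every $z$;*

*(ii) under $\xi$, each $\varphi_i$ and each $\psi_i$ takes any given value with probability at most $2\kappa/\eta$.*

*Proof.* Let $(U_1,\dots,U_{RN})$ be drawn from the solution, and put $\chi_a=\mathbb H(U_a\mid U_1,\dots,U_{a-1})$. By permutation invariance, $2\ln n\ge\chi_1\ge\chi_2\ge\dots\ge0$.

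For a prefix $w\in\mathcal P^{jN}$ of positive probability, let $\Lambda_w$ be the conditional law of the next $N$ coordinates. It is admissible, and all its coordinates have the same marginal $\alpha_w$. The chain rule gives
$$\mathbb E_w\,\mathrm{KL}\left(\Lambda_w\,\middle\|\,\alpha_w^{\otimes N}\right)=N\chi_{jN+1}-\sum_{a=1}^N\chi_{jN+a}\le N(\chi_{jN+1}-\chi_{jN+N}).$$
Over $0\le j<R$, the right-hand sides add up to at most $2N\ln n$. So some prefix has divergence at most $2N\ln n/R\le\eta^2/2$. By Pinsker's inequality, $\Lambda_w$ and $\alpha_w^{\otimes N}$ are then within total variation distance $\eta/2$. Find a prefix with this last property by enumeration, and drop the subscript $w$.

Let $\nu$ be the correspondingly normalized variables that witness the admissibility of $\Lambda$. Set
$$\xi'(z)=\sum_{s:\,\Lambda(s)>0}\nu(s,z)\,\min\left\{1,\frac{\alpha^{\otimes N}(s)}{\Lambda(s)}\right\}.$$
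By (7), the mass lost in passing from $\nu$ to $\xi'$ is at most $\sum_s(\Lambda(s)-\alpha^{\otimes N}(s))^+\le\eta/2$. So $\xi'$ has mass at least $\eta/2$, by (9). By (8) and (6), $\xi'(z)\le\Gamma\prod_{i\in L}\alpha(z_i)$. By (10), the vertex marginals of $\xi'$ are at most $\kappa$. Normalizing $\xi'$ gives $\xi$. □

Let $Z$ have law $\xi$. For a node $i$, let $\xi_i$ be the law of $Z_i$, and let $\xi_i^G$ and $\xi_i^H$ be the laws of its two coordinates. Define
$$x_i(u,a)=\frac{\xi_i(u,a)}{\max\{\xi_i^G(u),\,\xi_i^H(a)\}},$$
with $0/0=0$. Each $x_i$ is a fractional matching. The algorithm rounds $(x_i,x_j)$ as in Section 2.1, for every edge $ij$ of $T$.

**Lemma 3.6.** *Some edge $ij$ of $T$ has $\operatorname{val}(x_i,x_j)=\Omega(M/\beta)$.*

*Proof.* Write $Z_i=(\varphi_i,\psi_i)$, and let
$$h_i=\mathbb E\ln\frac1{\max\{\xi_i^G(\varphi_i),\,\xi_i^H(\psi_i)\}}\ \ge\ \ln\frac\eta{2\kappa}.$$
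The inequality is Lemma 3.5(ii). For an edge $ij$, the joint law $\xi_{ij}$ of $(Z_i,Z_j)$ is supported on pairs with $Z_i\sim Z_j$. Jensen's inequality therefore gives
$$\ln\operatorname{val}(x_i,x_j)\ \ge\ \ln\mathbb E\,\frac{x_i(Z_i)\,x_j(Z_j)}{\xi_{ij}(Z_i,Z_j)}\ \ge\ h_i+h_j-\mathbb I(Z_i;Z_j).\tag{12}$$

We bound the mutual informations by estimating $\mathbb H(Z)$ in two ways. Root the tree and apply the chain rule, retaining only the parent in each conditioning. This gives
$$\mathbb H(Z)\le\sum_{i\in V(T)}\mathbb H(Z_i)-\sum_{ij\in E(T)}\mathbb I(Z_i;Z_j).$$
On the other hand, $\mathbb E\ln(1/\alpha(Z_i))\ge\mathbb H(Z_i)$ for each leaf $i$, so Lemma 3.5(i) gives
$$\mathbb H(Z)\ge\sum_{i\in L}\mathbb H(Z_i)-\ln(2\Gamma/\eta).$$
Together these yield
$$\sum_{ij\in E(T)}\mathbb I(Z_i;Z_j)\le\ln(2\Gamma/\eta)+\sum_{i\notin L}\mathbb H(Z_i).\tag{13}$$

For every node $i$, subadditivity and Jensen's inequality give
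$$
\begin{aligned}
\mathbb H(Z_i)\le\mathbb H(\varphi_i)+\mathbb H(\psi_i)&=h_i+\mathbb E\ln\frac1{\min\{\xi_i^G(\varphi_i),\,\xi_i^H(\psi_i)\}}\\
&\le h_i+\ln\mathbb E\left[\frac1{\xi_i^G(\varphi_i)}+\frac1{\xi_i^H(\psi_i)}\right]\le h_i+\ln(2n).
\end{aligned}\tag{14}
$$

Sum (12) over the edges and apply (13) and (14). In the resulting lower bound, $h_i$ has coefficient 1 at a leaf and $\deg_T(i)-1$ at an inner node. These coefficients are non-negative and add up to $2\ell-g$. Hence
$$\prod_{ij\in E(T)}\operatorname{val}(x_i,x_j)\ \ge\ \frac\eta{2\Gamma}\,(2n)^{-g}\left(\frac\eta{2\kappa}\right)^{2\ell-g}=\Omega(1)\cdot\theta^{m-1}\left(\frac{\beta^2}\Delta\right)^{2\ell}(\kappa n)^{-g},$$
where we substituted the value of $\Gamma$ and used $\kappa M=\Delta$.

We have $\kappa n\ge1$, because $M\le\Delta n$. We also have $g\le\ell$ and $\theta^{(m-1)/\ell}\ge\theta^{1/(2J)}=r^8$. Taking $\ell$-th roots, some edge satisfies
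$$\operatorname{val}(x_i,x_j)=\Omega\left(\frac{r^8\beta^4}{\Delta^2\,\kappa n}\right)=\Omega\left(\frac{r^8\beta^4M}{\Delta^3n}\right)=\Omega\left(\frac{rM}{\sqrt n}\right)=\Omega\left(\frac M\beta\right).\qquad\square$$

Lemmas 3.3–3.6 show that $\mathsf{Alg}_4=\Omega(M/\beta)$. The algorithm solves and rounds $O(n^2)$ programs, each deterministically in time $2^{O(t^2\log^2n)}$. Together with (3), this proves Proposition 2.4 and completes the proof of Theorem 2.1.

## 4. Some Remarks on the Running Time

**Consequence for hardness.** Theorem 2.1 limits what can be proved about the exponent $1/2$ by polynomial-time reductions.

**Corollary 4.1.** *Let $\alpha(n)=n^{1/2-o(1)}$. If approximating Max-QAP within $\alpha(n)$ is NP-hard under deterministic polynomial-time reductions, then every problem in NP can be solved in time $2^{O(s^\gamma)}$ on inputs of length $s$, for every $\gamma>0$.*

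*Proof.* The reduction from a given problem produces matrices of order at most $s^c$, for some constant $c$. Choose $\epsilon$ in Theorem 2.1 so that $c\delta<\gamma$. The ratio $O(n^{1/2-\epsilon})$ is below $\alpha(n)$ for all large $n$, and the remaining instances can be solved exactly. □

**Evidence that polynomial time does not suffice.** Consider two Erdős–Rényi graphs on $n$ vertices with edge probability $n^{-1/2}$. If they are independent, a Chernoff bound and a union bound show that, with high probability, every permutation gives $O(n\log n)$ common edges. If their edges have correlation $n^{-\epsilon/2}$ under a hidden permutation, then with high probability that permutation gives $\Omega(n^{3/2-\epsilon/2})$ common edges. Any algorithm with ratio $O(n^{1/2-\epsilon})$ therefore distinguishes the two cases.

Ding, Du and Li [6, Theorem 1.6] prove that polynomials of degree $O(n^{\epsilon/2})$ have bounded signal-to-noise ratio for this test. The low-degree heuristic then predicts that time $2^{n^{\Omega(\epsilon)}}$ is needed. This is a prediction and not a proved lower bound. If it is correct, the exponent $\delta$ in Theorem 2.1 is optimal up to a factor $O(\log(1/\epsilon))$. In our proof that factor comes from the walk length $J$ in Lemma 3.1, and we do not know whether it can be removed.
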